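# The Worst-Case Price of Perceptual Quality: An Optimal Bound from Shannon's Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

For the squared error, Blau & Michaeli (2019) bounded the rate needed for perfect perceptual quality by Shannon's rate-distortion function at half the distortion, and remarked that this bound is usually loose. We determine how far it can be improved. To every possible Shannon curve we associate an explicit surface, which bounds the rate-distortion-perception function of all sources having that curve. We then construct tree-structured sources that attain the curve and the entire surface in the limit of high dimension, simultaneously for the total-variation, Wasserstein-1 and Wasserstein-2 perception indices. It follows that, if the dimension is unknown, the factor 2 cannot be lowered for any Shannon curve. We also find the sharp high-rate price of perfect perceptual quality as a function of the information dimension. This price peaks at $\frac12\log_2\frac43$ bits per coordinate, when the information dimension is two thirds of the ambient dimension.

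## 1. Introduction

A decoder whose outputs must look like genuine source samples generally needs more bits than one that only minimizes distortion. Blau & Michaeli (2019) formalized this through the rate-distortion-perception function $R(D,P)$. For the mean squared error (MSE), they showed that $R(D,0)\le R(D/2,\infty)$, so perfect perceptual quality never costs more than 3dB. Their bound requires no knowledge of the source beyond its Shannon curve.

For Gaussian sources the bound is far from the truth, since the loss vanishes as the rate grows (Li et al., 2011; Zhang et al., 2021). Moreover, Zou et al. (2026) recently proved that the Gaussian is the hardest source with a given covariance. One might therefore expect the loss to be small at high rates in general. However, a structured source is much cheaper to compress than the Gaussian with its covariance, so this comparison says little about the gap between the source's own two curves. How large can $R(D,P)$ be, given $R(\cdot,\infty)$?

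In this paper we answer this question for every Shannon curve. We define a surface $R^*(D,P)$ from the curve alone and show that no source lies above it (Theorem 1). This step is a short conditioning argument on top of the inequality of Zou et al. Our main result is the matching lower bound (Theorem 2). For any prescribed curve, we construct one sequence of sources whose Shannon curves converge to it, and whose rate-distortion-perception functions converge to $R^*$ at every $D$ and $P$.

The construction settles two further questions. Without knowledge of the dimension, the bound of Blau & Michaeli is already optimal, for every curve and along its whole length (Corollary 1). When the information dimension is a fraction $\delta$ of the ambient dimension, the factor 2 is replaced at high rates by
$$\kappa(\delta)=\left(\frac{(2-\delta)^{2-\delta}}{(4-4\delta)^{1-\delta}}\right)^{1/\delta},$$
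in the sense made precise in Sec. 3.1 and Theorem 3. In particular, the tradeoff can persist at nearly full strength at arbitrarily high rates.

## 2. Background

### 2.1. Rate-Distortion-Perception Theory

A source is a random vector $X\in\mathbb R^n$ with finite second moment. Logarithms are natural, and rates and distortions are per coordinate. Thus $\langle x,y\rangle=\frac1n\sum_i x_iy_i$ and $|x|^2=\langle x,x\rangle$. Distances and closed balls $B(y,t)$ refer to this norm.

We consider perception indices of the form
$$d_c(p,q)=\inf\,\mathbb E\big[c(|U-V|^2)\big],\tag{1}$$
where the infimum is over couplings of $U\sim p$ and $V\sim q$. The cost $c:[0,\infty)\to[0,\infty)$ is concave, non-decreasing, and zero exactly at $0$. The choices $c(z)=\mathbf 1_{z>0}$, $\sqrt z$ and $z$ give the total variation, Wasserstein-1 and squared Wasserstein-2 distances. Each $d_c$ is convex in $q$ and vanishes only when $p=q$.

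For $D>0$ and $P\in[0,\infty]$, the rate-distortion-perception function is
$$R(D,P)=\inf_{p_{Y|X}}\ \tfrac1n I(X;Y)\quad\text{s.t.}\quad \mathbb E|X-Y|^2\le D,\quad d_c(p_X,p_Y)\le P.\tag{2}$$
Coding theorems for it are due to Theis & Wagner (2021) and Chen et al. (2022). We call $R(\cdot,\infty)$ the *Shannon curve* of $X$. Theorem 2 of Blau & Michaeli (2019) states that
$$R(D,0)\le R(D/2,\infty).\tag{3}$$

### 2.2. Self-Couplings

For $\rho\in[0,1)$, let $\psi(\rho)=-\frac12\log(1-\rho^2)$. For every source $X$ and every such $\rho$, there is a coupling of $X$ with some $X'\sim p_X$ satisfying
$$I(X;X')\le n\psi(\rho),\qquad \mathbb E\langle X-\mathbb EX,\,X'-\mathbb EX\rangle\ge\rho\,\mathbb E|X-\mathbb EX|^2.\tag{4}$$
This is Theorem 1 of Zou et al. (2026), applied on the affine hull of the support with cross-covariance target $\rho\operatorname{Cov}(X)$. We use it only for upper bounds.

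## 3. The Worst-Case Tradeoff

The proof of (3) compresses the source and then samples from the posterior. One can do better by spending additional rate to correlate this sample with the source. If $P>0$, one can also shrink it towards the posterior mean. The following definition records the outcome.

**Definition 1.** Let $r:(0,\infty)\to[0,\infty)$. An *operating point* is a triple $(u,a,\rho)\in(0,\infty)\times[0,1]\times[0,1)$. Its distortion, perception index and rate are, respectively,
$$u(1-2a\rho+a^2),\qquad c\big(u(1-a)^2\big),\qquad r(u)+\psi(\rho).\tag{5}$$
The *envelope* $R_r^*(D,P)$ is the infimum of the average rate over finite mixtures of operating points whose average distortion is at most $D$ and whose average perception index is at most $P$.

The envelope is jointly convex and non-increasing in each argument. The operating points $(D/2,1,0)$ and $(D,1,\frac12)$ show that
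$$R_r^*(D,P)\le\min\left\{r(D/2),\ r(D)+\tfrac12\log\tfrac43\right\}.\tag{6}$$
In particular, it is finite, and hence continuous in $D$. We evaluate it for one family of curves before turning to the general theory.

### 3.1. Constant-Slope Curves

For $\delta\in(0,1)$, let $r_\delta(D)=\max\{\frac\delta2\log\frac1D,0\}$. This is the Shannon curve of a white Gaussian on a $\delta n$-dimensional subspace, normalized to $\mathbb E|X|^2=1$. Define
$$g(\delta)=\min_{\rho\in[0,1)}\left[\psi(\rho)+\tfrac\delta2\log(2-2\rho)\right]=\tfrac\delta2\log\kappa(\delta).\tag{7}$$
The minimizer is $\rho=\delta/(2-\delta)$, as differentiation shows.

At $P=0$, only operating points with $a=1$ may be used. Such a point has distortion $D=u(2-2\rho)$, and its rate is at least $\frac\delta2\log\frac1u+\psi(\rho)\ge\frac\delta2\log\frac1D+g(\delta)$. The last expression is convex and decreasing in $D$, so
$$R^*_{r_\delta}(D,0)\ \ge\ \tfrac\delta2\log\tfrac1D+g(\delta)\ =\ \tfrac\delta2\log\tfrac{\kappa(\delta)}{D}\qquad\text{for all }D>0.\tag{8}$$
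The minimizing $\rho$ gives equality whenever $D\le(4-4\delta)/(2-\delta)$.

In this range the envelope is Shannon's curve stretched by $\kappa(\delta)$ instead of by 2. The factor tends to 2 as $\delta\to0$ and to 1 as $\delta\to1$. Taking $\rho=\frac12$ in (7) shows that $g(\delta)\le\frac12\log\frac43$, with equality at $\delta=\frac23$.

### 3.2. Theoretical Properties

We call $r:(0,\infty)\to[0,\infty)$ *admissible* if the following hold.

**A1** $r$ is convex and non-increasing, and $r(\sigma^2)=0$ for some $\sigma>0$.

**A2** $r(D)+\frac12\log D$ is non-decreasing.

For admissible $r$, we have $R_r^*(\cdot,\infty)=r$. Indeed, an operating point has distortion $D\ge u(1-\rho^2)$, so its rate is at least $r(D)$ by A1 and A2. Convexity extends this to mixtures, and $(D,0,0)$ gives equality.

All remaining proofs are in the Supplementary Material.

**Theorem 1.** *The Shannon curve $r$ of any source is admissible, and $R(D,P)\le R^*_r(D,P)$ for all $c$, $D$ and $P$.*

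By (6), this contains (3). It also caps the price of perfect perceptual quality at $\frac12\log_2\frac43\approx0.21$ bits per coordinate. Our main theorem shows that no part of the envelope can be lowered.

**Theorem 2.** *For every admissible $r$, there is a sequence of finitely supported sources whose rate-distortion-perception functions satisfy*
$$R(D,P)\longrightarrow R^*_r(D,P)$$
*for every cost $c$, every $D>0$ and every $P\in[0,\infty]$. In particular, their Shannon curves converge to $r$.*

Consequently, suppose that a bound $R(D,P)\le\Phi(R(\cdot,\infty))$ holds in all dimensions, where $\Phi$ is upper semicontinuous under pointwise convergence. Then $\Phi(r)\ge R_r^*(D,P)$ for every admissible $r$.

The sources in Theorem 2 lie on the sphere $|x|=\sigma$. The two theorems therefore also identify the admissible functions as exactly the pointwise limits of Shannon curves of sources with uniformly bounded variance.

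The improvement over (3) relies on knowing the rate *per coordinate*. If only the total rate is known, nothing can be gained.

**Corollary 1.** *For every $f$ satisfying A1, there is a sequence of finitely supported sources, in growing dimensions $n$, such that for all $D>0$,*
$$nR(D,\infty)\to f(D)\qquad\text{and}\qquad nR(D,0)\to f(D/2).$$

Theorem 2 fixes the distortion and lets the dimension grow. Our last result fixes the source and lets the distortion vanish. A source has *relative dimension* $\delta$ if $R(D,\infty)/(\frac12\log\frac1D)\to\delta$ as $D\to0$. In that case $\delta n$ is its Rényi information dimension (Kawabata & Dembo, 1994).

**Theorem 3.** *Let $\delta\in(0,1)$.*

1. *Every source of relative dimension $\delta$ satisfies $\liminf_{D\to0}\,[R(D,0)-R(D,\infty)]\le g(\delta)$.*
2. *For every $\zeta>0$, some source of relative dimension $\delta$, in a finite ambient dimension, satisfies $R(D,0)-R(D,\infty)\ge g(\delta)-\zeta$ for all sufficiently small $D$.*

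## 4. Numerical Illustration

### 4.1. Equal Shannon Curves, Different Prices

The table evaluates the worst-case high-rate price (7) for the curves $r_\delta$.

| $\delta$ | $\to0$ | $0.1$ | $0.25$ | $0.5$ | $2/3$ | $0.9$ | $\to1$ |
|---|---|---|---|---|---|---|---|
| MSE factor $\kappa(\delta)$ | 2 | 1.948 | 1.862 | 1.688 | 1.540 | 1.244 | 1 |
| PSNR loss (dB) | 3.01 | 2.90 | 2.70 | 2.27 | 1.87 | 0.95 | 0 |
| Extra bits per coordinate | 0 | 0.048 | 0.112 | 0.189 | 0.208 | 0.142 | 0 |

For comparison, the subspace Gaussian of Sec. 3.1 has $R(D,0)=-\frac\delta2\log(D-D^2/4)$ for $D\le2$, by the scalar formula in Zhang et al. (2021). At $\delta=\frac23$ and $D=0.01$, it pays about $0.001$ extra bits per coordinate. The sources of Theorem 2 have the same limiting Shannon curve and pay $0.208$.

### 4.2. Related Work

Without common randomness, perfect perceptual quality exactly doubles the MSE of a code (Yan et al., 2021; Theis & Agustsson, 2021). These results give no lower bound on (2), which corresponds to unlimited common randomness and can be much smaller (Wagner, 2022; Qu et al., 2025). Corollary 1 shows that every Shannon curve is approached by sources for which this resource is asymptotically useless.

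The closest work is Zou et al. (2026), which solves the worst-case problem for a given covariance. Theorem 1 applies their coupling and shrinkage conditionally on a first description of the source. Interpolation towards the posterior mean is due to Freirich et al. (2021). Source-independent bounds on rate loss are familiar from other problems (Zamir, 1996; Lastras & Berger, 2001).

Our construction borrows its hierarchy from the generalized random energy model (Derrida, 1985), and its orthogonal increments from the ultrametric trees of spherical spin glasses (Subag, 2018). Bounding rates through the masses of balls, including for self-similar measures, follows Kawabata & Dembo (1994). Realizing prescribed rate-distortion curves has a precedent for individual strings (Vereshchagin & Vitányi, 2010).

## 5. Conclusion

We found the largest rate-distortion-perception function compatible with a given Shannon curve under the MSE. How much the 3dB bound can be improved depends on the rate per coordinate, and the improvement disappears when the dimension is unknown. Our extremal sources need a large ambient dimension. The worst case for a prescribed curve in a fixed small dimension, such as $n=1$, is not determined here.

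---

# Supplementary Material

Section A proves Theorem 1. Section B constructs the extremal sources. Sections C, D and E use them to prove Theorem 2, Corollary 1 and Theorem 3.

## A. Proof of Theorem 1

It is classical that $r$ is finite and satisfies A1, so $r$ is continuous. Fix an operating point $(u,a,\rho)$ and $\zeta>0$. Take a nearly optimal channel at a distortion slightly below $u$, and quantize its output finely to finitely many values. This gives a finite-valued $W$ with $I(X;W)\le n(r(u)+\zeta)$, whose posterior mean $M=\mathbb E[X|W]$ satisfies $v:=\mathbb E|X-M|^2\le u$.

Apply (4) to the conditional law of $X$ given each value of $W$. We obtain $X'$ such that $(X',W)$ has the law of $(X,W)$, and
$$I(X;X'|W)\le n\psi(\rho),\qquad\mathbb E\langle X-M,X'-M\rangle\ge\rho v.$$
Let $Y=M+a(X'-M)$. Then
$$\begin{aligned}
\mathbb E|X-Y|^2&\le v(1-2a\rho+a^2)\le u(1-2a\rho+a^2),\\
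d_c(p_X,p_Y)&\le\mathbb E\,c(|X'-Y|^2)\le c\big(u(1-a)^2\big),\\
I(X;Y)&\le I(X;W)+I(X;X'|W)\le n\big(r(u)+\psi(\rho)+\zeta\big),
\end{aligned}$$
where the second line uses the concavity and monotonicity of $c$.

Distortion is linear in the channel, while $d_c$ and $I$ are convex in it. Mixing such channels and letting $\zeta\to0$ gives $R\le R_r^*$. Finally, the choice $a=\rho$ gives $r(u(1-\rho^2))\le r(u)+\psi(\rho)$, which is A2. ∎

## B. Construction of the Extremal Sources

**Proposition 1.** *Let $r$ be admissible with $r(\sigma^2)=0$. Fix an integer $K\ge2$ and $\eta>0$, and put $\varepsilon=\sigma/K$. For all large $n$, there is a finite set $S\subset\{x\in\mathbb R^n:|x|=\sigma\}$, with uniform distribution $\mu$, such that:*

*(i) $\frac12e^{nr(\varepsilon^2)}\le\#S\le2e^{nr(\varepsilon^2)}$, and distinct points of $S$ are more than $\varepsilon/2$ apart.*

*(ii) For each $s\in\{\varepsilon,2\varepsilon,\dots,\sigma\}$, the set $S$ is covered by at most $2e^{nr(s^2)}$ balls of radius $s$.*

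*(iii) For every cost $c$, every $y\in\mathbb R^n$ and every $t\ge0$,*
$$-\tfrac1n\log\mu(B(y,t))\ \ge\ R_r^*\Big((t+4\varepsilon)^2,\ c\big(\operatorname{dist}(y,S)^2\big)\Big)-\eta.$$

The set $S$ will consist of leaves of a random tree. The main difficulty is that (iii) must hold for all $y$, including points chosen with knowledge of the tree. We handle this by showing that the mass of every ball is controlled by a single node.

**The tree.** For $0\le k\le K$, let $s_k=(K-k)\varepsilon$ and $\bar s_k=\max\{s_k,\varepsilon\}$. Let $N_k$ be the smallest power of two that is at least $e^{nr(\bar s_k^2)}$. Then $N_0=1$, each $N_k$ divides $N_{k+1}$, and A2 gives
$$N_j/N_k\le2(\bar s_k/\bar s_j)^n\qquad(k\le j).\tag{9}$$

Take the rooted tree of depth $K$ in which each node of depth $k<K$ has $N_{k+1}/N_k$ children. Write $k(w)$ for the depth of a node $w$. We give each node a position $v_w\in\mathbb R^n$ and a subspace $H_w$ of dimension $n-k(w)$. The root has position $0$ and subspace $\mathbb R^n$. Each child $w'$ of a depth-$k$ node $w$ independently draws $\xi$ uniformly from $\{\xi\in H_w:|\xi|^2=s_k^2-s_{k+1}^2\}$, and sets
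$$v_{w'}=v_w+\xi,\qquad H_{w'}=H_w\cap\xi^\perp.$$

Increments along a path are orthogonal. Hence every leaf below $w$ lies on the sphere $\{v_w+z:z\in H_w,\ |z|=s_{k(w)}\}$. Let $\nu_w$ be the uniform distribution on this sphere, which is a point mass when $w$ is a leaf.

Conditionally on the increments leading to $w$, the subtrees of its children are independent. By rotational invariance in $H_w$, each leaf below $w$ has conditional law $\nu_w$.

**Lemma 1.** *Let $k(w)<K<n$, $s=s_{k(w)}$ and $b=|y-v_w|$. If $\nu_w(B(y,t))>0$, then some $\rho\in[0,1)$ satisfies*
$$s^2-2\rho sb+b^2\le t^2\qquad\text{and}\qquad\nu_w(B(y,t))\le e^{-(n-K)\psi(\rho)}.$$
*In particular, $\nu_w(B(y,t))\le(t/s)^{n-K}$ for all $y$ and $t$.*

*Proof.* If $s^2+b^2\le t^2$, take $\rho=0$. Otherwise $b>0$, and we take $\rho=(s^2+b^2-t^2)/(2sb)>0$.

A point $x$ of the sphere lies in the ball exactly when $\langle x-v_w,y-v_w\rangle\ge\rho sb$. The projection of $y-v_w$ on $H_w$ has norm at most $b$. So this event has probability at most $\Pr(U\ge\rho)$, where $U$ is a coordinate of a uniform Euclidean unit vector in dimension $n-k(w)$. In particular, $\rho<1$.

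The density of $1-U^2$ is proportional to $z^{\alpha-1}(1-z)^{-1/2}$ on $(0,1)$, where $\alpha=(n-k(w)-1)/2\ge(n-K)/2$. Rescaling the integration variable shows that $\Pr(1-U^2\le z)\le z^\alpha$. Taking $z=1-\rho^2$ gives the probability bound.

The last claim follows from $s^2(1-\rho^2)\le s^2-2\rho sb+b^2\le t^2$. ∎

**Lemma 2.** *Let $Z$ be a finite sum of independent, nonnegative, integrable variables $Z_i$. For every integer $q\ge1$,*
$$\Pr\big(Z>2\,\mathbb EZ+q\max_iZ_i\big)\le2^{-q}.$$

*Proof.* We may assume $\mathbb EZ>0$. Let $T$ be the sum of $Z_{i_1}\cdots Z_{i_q}$ over ordered tuples of distinct indices. Summing over one index at a time gives $T\ge(Z-q\max_iZ_i)_+^q$. Independence gives $\mathbb ET\le(\mathbb EZ)^q$. Now apply Markov's inequality. ∎

We prove Proposition 1 in three steps. Throughout, $K$ and $r$ are fixed and $n\to\infty$.

**Step 1: one node controls each ball.** Fix an $\varepsilon$-net of $B(0,3\sigma)$ with at most $(1+6K)^n$ points. Let $\mathcal B$ be the family of balls centered on the net with radii in $\{\varepsilon,2\varepsilon,\dots,2\sigma+2\varepsilon\}$. Whenever $|y|\le3\sigma$ and $t<2\sigma$, some $B\in\mathcal B$ satisfies
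$$B(y,t)\subset B\subset B(y,t+3\varepsilon).\tag{10}$$

Let $Z_w(B)$ be the number of leaves below $w$ positioned in $B$, divided by $N_K$. Given the increments leading to $w$, its mean is $\nu_w(B)/N_{k(w)}$.

Apply Lemma 2 conditionally, with $q=n^2$, and take a union bound over the $e^{O(n)}$ pairs $(w,B)$. With probability tending to one, every internal node $w$ and every $B\in\mathcal B$ satisfy
$$Z_w(B)\le\frac{2\nu_w(B)}{N_{k(w)}}+n^2\max_{w'\text{ child of }w}Z_{w'}(B).$$
At a leaf, $Z_w(B)=\nu_w(B)/N_K$. Induction from the leaves therefore gives
$$Z_{\rm root}(B)\le(n^2+2)^K\max_w\frac{\nu_w(B)}{N_{k(w)}}\qquad\text{for all }B\in\mathcal B,\tag{11}$$
where the maximum is over all nodes.

**Step 2: pruning.** Put $t_j=\bar s_j-\varepsilon/2$. Call a leaf $x$ *bad* if $|v_x-v_w|\le t_{k(w)}$ for some node $w$ that is not on the path from the root to $x$.

Fix $x$, and consider such a node $w$ of depth $j$ whose last common ancestor with $x$ has depth $k<j$. Given the increments leading to that ancestor, $v_x$ and $v_w$ are independent. Lemma 1 gives
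$$\Pr(|v_x-v_w|\le t_j)\le(t_j/s_k)^{n-K}.$$
There are at most $N_j/N_k$ such nodes for each pair $(k,j)$. By (9),
$$\Pr(x\text{ is bad})\le\sum_{k<j}2\Big(\frac{t_j}{\bar s_j}\Big)^n\Big(\frac{s_k}{t_j}\Big)^K\le2K^2(2K)^K\Big(1-\frac1{2K}\Big)^n\longrightarrow0.$$

By Markov's inequality, for large $n$ some realization satisfies (11) and has at most $N_K/2$ bad leaves. Fix it, and let $S$ be the set of positions of the other leaves.

Property (i) holds because $t_K=\varepsilon/2$. The balls $B(v_w,s_k)$ with $k(w)=k$ give (ii). Moreover,
$$\operatorname{dist}(v_w,S)\ge s_{k(w)}-\varepsilon/2\qquad\text{for every internal node }w.\tag{12}$$
Indeed, the leaves below $w$ are at distance exactly $s_{k(w)}$ from $v_w$, and the other retained leaves are not bad.

**Step 3: a node yields an operating point.** Fix $c$, $y$ and $t$. Write $\ell=\operatorname{dist}(y,S)$ and $R^*=R_r^*((t+4\varepsilon)^2,c(\ell^2))$. By (6), $R^*\le r(\varepsilon^2)$, and $R^*=0$ when $t\ge2\sigma$.

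We may therefore assume that $t<2\sigma$ and $\mu(B(y,t))>0$, which forces $|y|\le3\sigma$. By (10), (11) and $\#S\ge N_K/2$, some node $w$ satisfies
$$\mu(B(y,t))\le2(n^2+2)^K\,\frac{\nu_w(B(y,t+3\varepsilon))}{N_{k(w)}}.\tag{13}$$
We claim that the fraction in (13) is at most $e^{-(n-K)R^*}$. For a leaf, this follows from $N_K\ge e^{nr(\varepsilon^2)}$.

For an internal node, let $s=s_{k(w)}$ and $b=|y-v_w|$. Take $\rho$ from Lemma 1, applied with radius $t+3\varepsilon$. The fraction is then at most $e^{-(n-K)(r(s^2)+\psi(\rho))}$. Set $a=\min\{1,(b+\varepsilon)/s\}$, and consider the operating point $(s^2,a,\rho)$.

- *Perception.* By (12), $b\ge s-\varepsilon/2-\ell$. Hence $s(1-a)\le\ell$, and the perception index is at most $c(\ell^2)$.
- *Distortion.* The function $\phi(z)=(s^2-2\rho sz+z^2)^{1/2}$ is 1-Lipschitz and increases on $[s,\infty)$. If $b\le s$, then $|as-b|\le\varepsilon$. If $b>s$, then $as=s$. In both cases $\phi(as)\le\phi(b)+\varepsilon\le t+4\varepsilon$. The distortion of the point is $\phi(as)^2\le(t+4\varepsilon)^2$.

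Thus $r(s^2)+\psi(\rho)\ge R^*$, which proves the claim. Substituting into (13),
$$\mu(B(y,t))\le2(n^2+2)^Ke^{Kr(\varepsilon^2)}e^{-nR^*}.$$
The prefactor does not depend on $c$, $y$ or $t$, and is at most $e^{n\eta}$ for large $n$. This proves (iii). ∎

## C. Proof of Theorem 2

We use the Donsker–Varadhan inequality, $I(X;Y)\ge\mathbb E f(X,Y)-\log\mathbb E_{p_X\times p_Y}e^{f}$.

**Lemma 3.** *For $X\sim\mu$, any jointly distributed $Y\in\mathbb R^n$, and any $\theta\in(0,1)$,*
$$I(X;Y)\ge\theta\,\mathbb E\big[-\log\mu\big(B(Y,|X-Y|)\big)\big]+\log(1-\theta).$$

*Proof.* For fixed $y$, the variable $V=\mu(B(y,|X-y|))$ is the distribution function of $|X-y|$ evaluated at $|X-y|$. So $\Pr(V\le z)\le z$, and $\mathbb EV^{-\theta}\le1/(1-\theta)$. Take $f(x,y)=-\theta\log\mu(B(y,|x-y|))$. ∎

**Lower bound.** Let $X\sim\mu$ be as in Proposition 1. Suppose that
$$\mathbb E|X-Y|^2\le D,\qquad\mathbb E\,c\big(\operatorname{dist}(Y,S)^2\big)\le P.\tag{14}$$
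Every channel that is feasible in (2) satisfies (14), because any coupling in (1) pairs $Y$ with a point of $S$.

Apply Lemma 3 with $\theta=1-\frac1n$, then property (iii), and then Jensen's inequality for the convex function $R_r^*$. Since $\mathbb E(|X-Y|+4\varepsilon)^2\le(\sqrt D+4\varepsilon)^2$, we obtain
$$\tfrac1nI(X;Y)\ge\big(1-\tfrac1n\big)\Big[R_r^*\big((\sqrt D+4\varepsilon)^2,P\big)-\eta\Big]-\tfrac{\log n}n.\tag{15}$$
Now let $K\to\infty$ with $\eta=1/K$, choosing $n\ge K$ large enough for Proposition 1. These choices do not depend on $c$, $D$ or $P$. Continuity in $D$ gives $\liminf R(D,P)\ge R_r^*(D,P)$.

**Upper bound.** Mapping $X$ to the center of a covering ball from (ii) gives
$$R(s^2,\infty)\le r(s^2)+\tfrac{\log2}n\qquad\text{for }s\in\{\varepsilon,\dots,\sigma\}.\tag{16}$$
Monotonicity and the continuity of $r$ imply that $\limsup R(u,\infty)\le r(u)$ for every $u>0$.

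Fix a finite mixture of operating points that is feasible for $(D,P)$. Feasibility does not depend on the curve, so Theorem 1 applies with this mixture to each source in the sequence. Hence $\limsup R(D,P)$ is at most the average rate of the mixture under $r$. Taking the infimum over mixtures gives $\limsup R(D,P)\le R_r^*(D,P)$. ∎

At $P=0$, condition (14) only asks that $Y\in S$. For these sources, producing valid signals is thus asymptotically as expensive as reproducing their distribution.

## D. Proof of Corollary 1

First assume that $f$ is $L$-Lipschitz with $f(\sigma^2)=0$, and put $C=L\sigma^2$. Then $r=\alpha f$ is admissible whenever $\alpha>0$ and $\alpha C\le\frac12$.

For all $u$ and $\rho$, we have $f(u(1-\rho))-f(u)\le C\rho$ and $\psi(\rho)\ge\rho^2/2$. So an operating point with $a=1$ and distortion $D=2u(1-\rho)$ has rate at least $\alpha f(D/2)-\alpha C\rho+\rho^2/2$. Minimizing over $\rho$ and using the convexity of $f$,
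$$R^*_{\alpha f}(D,0)/\alpha\ge f(D/2)-\alpha C^2/2.\tag{17}$$

Take $X$ from Proposition 1 for $r=\alpha f$, along a sequence in which $\alpha$, $\varepsilon$, $\eta/\alpha$ and $(\log n)/(\alpha n)$ all tend to zero. Let $p=1/(\alpha n)$, so that $p\to0$. Let $J\sim\mathrm{Bern}(p)$ be independent of $X$, and define
$$X^\circ=\begin{cases}X/\sqrt p,&J=1,\\ z,&J=0,\end{cases}$$
where $z$ is a point whose distance from $S/\sqrt p$ exceeds the diameter of that set. Write $R^\circ$ for the function (2) of $X^\circ$.

Describe $J$, and when $J=1$ compress $X$ to distortion $D$. The resulting distortion for $X^\circ$ is at most $D$, so (16) gives
$$nR^\circ(D,\infty)\le H(J)+R(D,\infty)/\alpha\le f(D)+o(1).$$

Conversely, suppose that $Y^\circ$ has the law of $X^\circ$ and distortion at most $D$. Since $J$ is a function of $X^\circ$,
$$I(X^\circ;Y^\circ)\ge p\,I(X^\circ;Y^\circ|J=1).$$
Condition on $J=1$, and replace the output $z$ by a fixed point of $S/\sqrt p$. This increases neither the information nor the distortion. Multiplying by $\sqrt p$ yields a reconstruction of $X$ satisfying (14) with $P=0$. By (15) and (17),
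$$nR^\circ(D,0)\ge f(D/2)-o(1).$$
Together with (3), these two bounds prove both limits. The convergence is locally uniform, since the functions are monotone and the limits are continuous.

For general $f$, replace $f$ on $(0,1/j]$ by a supporting line at $1/j$, and take a diagonal sequence as $j\to\infty$. ∎

## E. Proof of Theorem 3

### Upper bound

Let $r=R(\cdot,\infty)$, $\rho=\delta/(2-\delta)$ and $b=2-2\rho$. Theorem 1 gives
$$R(bu,0)-r(bu)\le\psi(\rho)+r(u)-r(bu).$$
If $b=1$, the right side equals $g(\delta)$. Otherwise, average it over $u=\min\{b,1/b\}^k$ for $k=1,\dots,N$. The sum telescopes, and as $N\to\infty$ the average tends to $\psi(\rho)+\frac\delta2\log b=g(\delta)$. This proves part 1.

### Lower bound

We repeat the set of Proposition 1 self-similarly, which produces the gap at most scales. We then combine rescaled copies to cover all scales.

**A self-similar source.** Fix $\beta\in(\delta,1)$. Apply Proposition 1 to $r_\beta$, with $\sigma=1$, $\eta=\varepsilon=1/K$ and $n\ge K$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in all variables other than $\beta$ and $\delta$. Put
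$$h=\tfrac1n\log\#S=\beta\log K+o(1),\qquad\gamma=e^{-h/\delta}=(1+o(1))K^{-\beta/\delta}.$$
For large $K$, we have $\gamma\le\varepsilon/16$.

Let $X=\sum_{i\ge0}\gamma^iV_i$, where the digits $V_i$ are independent and uniform on $S$. By (i), two points of the support whose digits first differ at position $i$ are at distance at least
$$\gamma^i(\varepsilon/2-4\gamma)\ge\gamma^i\varepsilon/4.\tag{18}$$

**The gap at most scales.** For $P\in\{0,\infty\}$, let $F_P(\lambda)=\inf_D[R(D,P)+\lambda D]$. Call $\lambda$ *good* if
$$\lambda=\frac{\beta}{2\gamma^{2m}\tau^2}\qquad\text{for an integer }m\ge0\text{ and some }\tau\in[\varepsilon\log K,\,1].$$
For such $\lambda$, put $A=mh+\beta\log\frac1\tau+\frac\beta2$. We show that
$$F_\infty(\lambda)\le A+o(1),\qquad F_0(\lambda)\ge A+g(\beta)-o(1).\tag{19}$$

For the first inequality, describe $V_0,\dots,V_{m-1}$, together with a ball from (ii) that contains $V_m$ and has radius in $[\tau,\tau+\varepsilon]$. The rate is at most $mh+\beta\log\frac1\tau+o(1)$. The error is at most $\gamma^m(\tau+2\varepsilon)$, and $\varepsilon/\tau=o(1)$.

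For the second inequality, Donsker–Varadhan gives
$$F_0(\lambda)\ge-\tfrac1n\log\sup_y\mathbb E\,e^{-n\lambda|X-y|^2},$$
where $y=\sum_i\gamma^iy_i$ ranges over the support of $X$. Fix $y$, and split the expectation into two parts.

*The first $m$ digits do not all agree.* Suppose they first differ at position $m-i$, where $1\le i\le m$. This has probability at most $e^{-n(m-i)h}$. By (18),
$$\lambda|X-y|^2\ge\beta\varepsilon^2\gamma^{-2i}/32\ge(2i+2)h.$$
The last inequality holds for all $i\ge1$ once $K$ is large, because $\varepsilon/\gamma$ grows as a positive power of $K$. Summing over $i$, the total contribution is at most $e^{-n(m+2)h}\le e^{-n(A+g(\beta))}$.

*The first $m$ digits agree.* This has probability $e^{-nmh}$ and is independent of $V_m$. For $t\in\{0,\varepsilon,\dots,2\}$, consider the event $t-\varepsilon<|V_m-y_m|\le t$. Since $y_m\in S$, property (iii) and (8) bound its probability by
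$$\exp\Big(-n\Big[\beta\log\tfrac1{t+4\varepsilon}+g(\beta)-\varepsilon\Big]\Big).$$
Put $z=(t-2\varepsilon)_+/\tau$. On this event $|X-y|\ge\gamma^m\tau z$, so $\lambda|X-y|^2\ge\beta z^2/2$. Also $t+4\varepsilon\le\tau(z+6\varepsilon/\tau)$, and
$$-\log\big(z+\tfrac{6\varepsilon}\tau\big)+\tfrac{z^2}2\ \ge\ 1-z-\tfrac{6\varepsilon}\tau+\tfrac{z^2}2\ \ge\ \tfrac12-o(1).$$
Each of the $2K+1$ values of $t$ therefore contributes at most $e^{-n(A+g(\beta)-o(1))}$. Since $n\ge K$, adding the contributions proves (19).

**The gap at all small scales.** On the $\log\lambda$ axis, the good values form intervals of length $2\log(K/\log K)$, repeated with period $2\log(1/\gamma)$. They occupy a fraction $\delta/\beta-o(1)$ of each period.

Let $X^{(0)},\dots,X^{(K-1)}$ be independent copies of $X$, and define
$$\bar X=\big(\gamma^{j/K}X^{(j)}\big)_{j=0}^{K-1}\in\mathbb R^{nK}.$$
Bars will denote quantities associated with $\bar X$. We have
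$$\bar F_\infty(\lambda)\le\frac1K\sum_jF_\infty(\lambda\gamma^{2j/K}),\qquad\bar F_0(\lambda)\ge\frac1K\sum_jF_0(\lambda\gamma^{2j/K}).$$
The first inequality follows by coding the blocks separately. The second holds because mutual information is superadditive over independent source blocks, and a reconstruction with the law of $\bar X$ has the correct law in each block.

The $K$ arguments $\lambda\gamma^{2j/K}$ are equally spaced over one period on the logarithmic axis. Hence, for all large $\lambda$, a fraction at least $\delta/\beta-o(1)$ of them are good. At the others we use $F_0\ge F_\infty$. By (19),
$$\bar F_0(\lambda)-\bar F_\infty(\lambda)\ge\tfrac\delta\beta\,g(\beta)-o(1)\ge g(\delta)-\zeta\qquad\text{for all large }\lambda,\tag{20}$$
provided that we choose $\beta$ close to $\delta$ and then $K$ large. We now fix these choices.

**The dimension.** The support of $X$ is covered by $(\#S)^m$ balls of radius $2\gamma^m$. By (18), a set of diameter less than $\gamma^m\varepsilon/4$ has probability at most $(\#S)^{-m}$. Recall that $\#S=\gamma^{-\delta n}$, and put $\bar n=nK$. Taking products, there is a constant $C$ such that:

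- for $t\le1$, the support of $\bar X$ is covered by at most $Ct^{-\delta\bar n}$ balls of radius $t$;
- every ball of radius $t$ has probability at most $Ct^{\delta\bar n}$.

The first fact gives $\bar R(D,\infty)\le\frac\delta2\log\frac1D+O(1)$ as $D\to0$. The second, with Lemma 3 and Jensen's inequality, gives $\bar R(D,\infty)\ge\theta\frac\delta2\log\frac1D-O(1)$ for each fixed $\theta\in(0,1)$. Thus $\bar X$ has relative dimension $\delta$.

**Conclusion.** Let $-\lambda$ be a supporting slope of the convex function $\bar R(\cdot,\infty)$ at $D$, so that $\bar R(D,\infty)=\bar F_\infty(\lambda)-\lambda D$. This function is unbounded near zero, so $\lambda\to\infty$ as $D\to0$. For all small $D$, (20) therefore gives
$$\bar R(D,0)\ \ge\ \bar F_0(\lambda)-\lambda D\ \ge\ \bar R(D,\infty)+g(\delta)-\zeta.\qquad∎$$
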